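# ON WHAT LOW-PRECISION LORA TRAINING FORGETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fine-tuning data need not excite every input direction of a pretrained layer. In exact arithmetic, a LoRA adapter that starts at zero on the unexcited directions stays at zero there. We show that this fails for low-precision LoRA, by an amount that does not vanish as the precision grows. If the inputs are rounded to the nearest floating-point number with $M$ mantissa bits, the adapter learns to cancel the frozen weights on the unexcited directions in $\Theta(4^M/\eta)$ steps of size $\eta$. Meanwhile its error on the task remains at the rounding level. In a linear model with Gaussian data we identify exactly what is erased: first the output directions used by the task, and then one leading singular direction of the remaining weights for each unit of surplus rank. This holds for arbitrary rounding of the other tensors, provided they carry a constant number of extra bits. For a common format we determine the order of the forgetting rate, and in a rank-one random rounding model the erased fraction is one half.

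## 1 INTRODUCTION

Low-rank adaptation (LoRA) trains a product $AB$ next to a frozen matrix $W$ (Hu et al., 2022). One of its attractions is that it tends to preserve what the pretrained model knows (Biderman et al., 2024). For a linear layer there is a simple guarantee of this kind. Every gradient with respect to $A$ lies in the span of the training inputs, so gradient descent never changes $A$ on the orthogonal complement of that span.

Anonymous (2026) recently formulated LoRA training with seven quantizers, one for each tensor that enters a matrix product. For isotropic data and relative rounding error $\epsilon$, that work shows that $A_tB_t$ approaches the target update $\Delta$ up to a floor of order $\epsilon\sqrt d$ over a finite horizon. Isotropic data excite every direction, so nothing is left to preserve. In the recursion, however, the frozen branch and the adapter read the same rounded input, while the labels come from the unrounded one. This suggests a different question: *Does low-precision LoRA leave the pretrained layer intact on inputs that fine-tuning never visits?*

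It does not. Rounding pushes each input slightly out of the data subspace, and the frozen weights turn this displacement into output error. The adapter sees the same displacement and can lower the loss by subtracting the frozen weights. The gain is only of order $\epsilon^2$, but nothing in the task opposes it.

**Our theoretical results.** Let $P$ project onto the input directions absent from the data, and let $\Delta$ have rank $r^*$. Informally, a rank-$r$ adapter that starts at an exact solution moves to

$$A_tB_t\approx\Delta-PWJ_r\qquad\text{after }\Theta(4^M/\eta)\text{ steps}.\tag{1}$$

Here $J_r$ projects onto the row space of $\Delta$ together with the $r-r^*$ leading right singular vectors of the rest of $PW$. The term $PWJ_r$ does not depend on $M$, and it scales with the pretrained weights. Among all rank-$r$ adapters that solve the task, (1) leaves the smallest weights on the unvisited inputs.

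**Our contributions.**

- We prove (1) for exact rank and for surplus rank, with all seven quantizers active (Theorems 4.1 and 4.4). The inputs are rounded deterministically. The other six quantizers may be adversarial, with a constant number of extra bits.
- When all tensors share one format and the update is small relative to the weights, the damage is of order $\eta t4^{-M}$ until it reaches a level independent of $M$ (Theorem 4.2). In a rank-one random rounding model we compute the erased fraction (Theorem 4.3).
- When only the inputs are rounded, we determine the limit $t\to\infty$ from almost every initialization, for singular and nonsingular covariances. The stepsize condition does not depend on $M$ (Theorem 4.5).

**Notations.** We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $|\cdot|$ for the Euclidean norm of a vector or a pair of matrices. The $i$-th singular value is $\lambda_i(\cdot)$, taken to be zero beyond the rank. Unless called absolute, the constants $c,C$ and those in $O(\cdot)$, $\Theta(\cdot)$ and $\asymp$ may depend on the covariance, $W$, $\Delta$, the initial point and the rescaled horizon $\bar\tau$. They never depend on $M$, $N$, $\eta$ or the particular quantizers.

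## 2 RELATED WORK

**Theory of low-precision LoRA.** The closest work is Anonymous (2026), whose recursion we use and which builds on the full-precision analysis of Zhang et al. (2025b). Its isotropy assumption means $P=0$, so its bounds are consistent with ours. Eamaz (2026) studies the long-run training loss of straight-through methods. The effect described here is almost invisible in that loss.

**Precision and forgetting.** Kumar et al. (2022) use the invariance of first-layer weights outside the data span to study fine-tuning. Svoboda (2026) shows that folding an update into a coarse weight grid leaks error into a protected subspace. That leakage vanishes as the grid is refined, and it is absent for an unfolded adapter constrained to annihilate the subspace. We study unfolded adapters without that constraint. Their leakage is learned and persists as the grid is refined.

**Rounded inputs.** It is classical that noise in the covariates acts as a ridge penalty (Fuller, 1987; Bishop, 1995) and that fine quantization noise is nearly white (Bennett, 1948; Widrow & Kollár, 2008). Our mechanism rests on these two ideas. Dexter et al. (2025) show that stochastic rounding lifts the smallest singular value of a tall matrix. Zhang et al. (2025a) bound the in-distribution risk of quantized linear regression under additive and multiplicative noise. Their model of floating point has error covariance proportional to $xx^\top$, which keeps errors inside the data span and so cannot produce (1). Lemma 3.3 shows that actual floating-point rounding of standardized data behaves like their additive model.

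**Slow motion along minimizers.** Reduction to a flow on a manifold of minimizers goes back to Katzenberger (1991). It has been developed for SGD, noise injection and weight decay by Li et al. (2022), Shalova et al. (2024) and Boursier et al. (2025). We adapt this approach to adversarial errors that can be far larger than the force driving the flow. We also use the balancedness law of Du et al. (2018). The extra terms in Theorem 4.3 resemble the dropout penalty (Mianjy et al., 2018) and come from reusing a rounded tensor, a source of bias noted by Zhang et al. (2017).

## 3 THEORETICAL SETUP

### 3.1 Low-precision LoRA training

Let $X\in\mathbb R^{N\times d}$, $Y\in\mathbb R^{N\times k}$, $W\in\mathbb R^{d\times k}$, $A\in\mathbb R^{d\times r}$ and $B\in\mathbb R^{r\times k}$, with $N\ge d\ge2$ and $1\le r\le k$. Put $\bar X=Q_d(X)$. The recursion of Anonymous (2026) is

$$
\begin{aligned}
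H_t&=Q_l(\bar XQ_A(A_t)),& R_t&=\bar XQ_w(W)+H_tQ_B(B_t)-Y,\\
A_{t+1}&=A_t-\tfrac\eta N\bar X^\top Q_r\big(Q_o(R_t)Q_B(B_t)^\top\big),& B_{t+1}&=B_t-\tfrac\eta NH_t^\top Q_o(R_t).
\end{aligned}\tag{2}
$$

### 3.2 Data model

The labels are $Y=XW^*$, where $W^*=W+\Delta$.

**Assumption 3.1.** The rows of $X$ are i.i.d. $\mathcal N(0,\Sigma)$, with $\Sigma_{ii}=1$ and $\varrho:=\max_{i\ne j}|\Sigma_{ij}|<1$.

Thus the features are standardized and no two are proportional. The rank of $\Sigma$ can be as small as two. Let $\Pi$ project onto its range and let $P=I-\Pi$. The labels depend on $\Delta$ only through $\Pi\Delta$, so we normalize $\Delta=\Pi\Delta$. Write $\Delta=USV^\top$ for the compact SVD, with singular values $\lambda_1^*\ge\dots\ge\lambda_{r^*}^*>0$ and $r^*\le r$.

The error splits into the *task error* $\Pi AB-\Delta$ and the *forgetting* $PAB$. We consider the exact solutions

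$$\Gamma=\{(A,B):\ \Pi AB=\Delta,\ \operatorname{rank}B=r\}.$$

Full-precision gradient descent started on $\Gamma$ never moves. For $r=r^*$, *spectral initialization* means its error-free form $A_0=US^{1/2}$, $B_0=S^{1/2}V^\top$.

### 3.3 Quantization

**Assumption 3.2.** The map $Q_d$ rounds to the nearest element of $\{0\}\cup\{\pm2^j(1+i2^{-M}):j\in\mathbb Z,\ 0\le i<2^M\}$. With $\epsilon=2^{-M-1}$ and some $\theta\in[0,1]$, the other six quantizers satisfy $|Q(u)-u|\le\theta\epsilon|u|$ entrywise. They may vary with the entry and the step.

The case $\theta=1$ includes a common format for all tensors. The case $\theta=2^{-b}$ corresponds to $b$ extra bits. Define

$$E=\bar X-X,\qquad\sigma^2=\mathbb E_{g\sim\mathcal N(0,1)}(Q_d(g)-g)^2,\qquad\tau_t=\eta\sigma^2t.$$

Write $X=\Omega\Sigma^{1/2}$, where $\Omega$ has independent standard Gaussian entries. Although $E$ is a deterministic function of possibly low-dimensional data, its second moments are close to those of independent $d$-dimensional noise.

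**Lemma 3.3 (Rounding errors are white).** *We have $\sigma\asymp\epsilon$ with absolute constants, and $\epsilon\le4\sigma$ for all large $M$. There is an absolute constant $C_0\ge1$ with the following property. If $\beta\in(0,1)$ and*

$$\delta:=C_0\Big(\epsilon\sqrt{\tfrac d{1-\varrho}}+\tfrac{\log N}\beta\sqrt{\tfrac dN}\Big)\le\tfrac12,$$

*then with probability at least $1-\beta$ the matrix $\mathcal Z=N^{-1/2}[\,\Omega,\ E/\sigma\,]$ satisfies*

$$\|\mathcal Z^\top\mathcal Z-I_{2d}\|\le\delta.\tag{3}$$

## 4 MAIN THEORY

All results are under Assumptions 3.1 and 3.2 and on the event (3). Note that $\epsilon\le\delta$.

### 4.1 Exact Rank

**Theorem 4.1 (Erasure in the exact rank case).** *Let $r=r^*$ and use spectral initialization. For every $\bar\tau>0$ there are $c,C>0$ such that, if $\eta,\theta,\delta\le c$, then for all $t$ with $\tau_t\le\bar\tau$,*

$$\big\|A_tB_t-(\Delta-PWVV^\top)\big\|_F\le e^{-\lambda_{r^*}^*\tau_t}\|PWV\|_F+C(\theta+\delta),\qquad\|\Pi A_tB_t-\Delta\|_F\le C\epsilon.$$

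The bound has the familiar shape of a geometric term plus a floor, but it is centered at a matrix other than $\Delta$. On unvisited inputs, the adapted layer loses its output along $V$. The requirement on $\theta$ does not depend on $M$, so a fixed number of extra bits suffices.

A small update offers little protection. In rank one, put $\mu=|PWV|$. The limiting flow completes half of the erasure at time $\tau\asymp\mu^{-1}\log(1+\mu/\lambda_1^*)$, with absolute constants (Remark B.3).

The theorem also locates the cause. If the frozen branch $XW$ is evaluated exactly, then (2) becomes the recursion for $W=0$, and the erased term disappears.

We next drop the extra bits.

**Theorem 4.2 (A common format).** *Let $r=r^*$ and $\theta=1$, and use spectral initialization. Suppose that*

$$\|PWVS^{-1/2}\|_F>4\|\Sigma^{1/2}US^{1/2}\|_F.\tag{4}$$

*There are $\tau_0,c,C>0$ such that, if $\eta,\delta\le c$, then for all $t$ with $\tau_t\le\tau_0$,*

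$$c\,\tau_t\le\|PA_tB_t\|_F\le C\tau_t,\qquad\|\Pi A_tB_t-\Delta\|_F\le C\epsilon.$$

In rank one, (4) reads $|PWV|>4\|\Sigma^{1/2}\Delta\|$. In general it holds whenever $PWV\ne0$ and $\Delta$ is scaled down enough. The theorem covers round-to-nearest in all seven places, and it shows that no admissible choice of the other six quantizers prevents forgetting.

How far the erasure proceeds does depend on those quantizers. In the *random rounding model*, each of the six maps an entry $u$ to $u(1+\xi)$. The variables $\xi$ are independent across entries, tensors and steps, with $|\xi|\le\epsilon$, mean zero and variance $\vartheta\sigma^2$. Each tensor is rounded once per step and then reused, as in (2). The input quantizer remains deterministic.

**Theorem 4.3 (The erased fraction).** *Let $r=r^*=1$, fix $\vartheta\in(0,1]$, and use spectral initialization in the random rounding model. For every $\zeta>0$ there is $\tau_1$ such that the following holds for each $\bar\tau>\tau_1$ once $\eta$ and $\delta$ are small enough. With probability at least $1-\zeta$ over the rounding,*

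$$\Big\|A_tB_t-\Big(\Delta-\frac1{1+\vartheta}PWVV^\top\Big)\Big\|_F\le\zeta\qquad\text{whenever }\tau_1\le\tau_t\le\bar\tau.$$

At equal noise levels one half is erased. Giving the other tensors more precision than the inputs makes the forgetting worse.

**Bit-level reading.** In the setting of Theorem 4.2, the threshold for keeping the forgetting below a small tolerance $\zeta$ for $T$ steps is

$$M=\tfrac12\log_2(\eta T/\zeta)+O(1).$$

Each additional bit postpones the damage by a factor of about four.

### 4.2 General Rank

If the surplus columns of $A_0$ and rows of $B_0$ are exactly zero, they remain zero because $Q(0)=0$, and Section 4.1 applies. We now let the surplus directions be active.

Put $W_\perp=PW(I-VV^\top)$ and $s=r-r^*$. When $s>0$, the *gap condition* is $\lambda_s(W_\perp)>\lambda_{s+1}(W_\perp)$. Let $V'$ hold the $s$ leading right singular vectors of $W_\perp$, and define

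$$J_r=VV^\top+V'V'^\top,\qquad\Delta_\infty=\Delta-PWJ_r.$$

Let $\Gamma_+$ be the open subset of $\Gamma$ on which $BB^\top\succ A^\top A$. Any point of $\Gamma$ can be moved into $\Gamma_+$ by rescaling the two factors without changing their product.

**Theorem 4.4 (Erasure in the general rank case).** *Let $0\le r^*<r$ and assume the gap condition. For almost every $(A_0,B_0)\in\Gamma_+$ there is a function $\omega(\tau)\to0$ as $\tau\to\infty$ with the following property. For every $\bar\tau>0$ there are $c,C>0$ such that, if $\eta,\theta,\delta\le c$, then for all $t$ with $\tau_t\le\bar\tau$,*

$$\|A_tB_t-\Delta_\infty\|_F\le\omega(\tau_t)+C(\theta+\delta),\qquad\|\Pi A_tB_t-\Delta\|_F\le C\epsilon.$$

The case $\Delta=0$ is included. A layer fine-tuned on its own outputs loses the $r$ leading singular directions of $PW$.

Our last result removes the horizon and the special initialization when only the inputs are rounded. It also covers directions whose variance is small but positive.

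**Theorem 4.5 (Infinite horizon).** *Let $\theta=0$, $r\ge r^*\ge1$ and $R_0>0$. There is $\eta_0>0$, depending only on $d,k,r,R_0,\|W\|$ and $\|W^*\|$, such that the following holds for every $\eta\le\eta_0$. For almost every initialization with $\|A_0\|,\|B_0\|\le R_0$, the iterates converge. There is an orthogonal projector $J$ of rank $r$ for which $\Theta=\lim_tA_tB_t$ satisfies*

$$\big\|\Theta-\big(\Delta-\sigma^2(\Sigma+\sigma^2I)^{-1}W^*\big)J\big\|\le2\delta\|W^*\|,\qquad\|V^\top(I-J)\|\le\frac{4\sigma\|W^*\|}{\lambda_{r^*}(\Sigma^{1/2}\Delta)}.$$

*If $\Sigma,W,\Delta$ are fixed, and either $r=r^*$ or the gap condition holds, then $\Theta\to\Delta_\infty$ as $\delta\to0$.*

**Bit-level reading.** On the outputs selected by $J$, an input direction of variance $\nu$ loses the fraction $\sigma^2/(\nu+\sigma^2)$ of its weights, up to the stated error. The threshold for keeping this fraction below $\zeta\le1/2$ is

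$$M=\tfrac12\log_2\frac1{\zeta\nu}+O(1).$$

No finite mantissa suffices when $\nu=0$.

## 5 PROOF SKETCH

**Step 1: Whiteness.** The rounding error integrates to zero between consecutive floating-point numbers, so its antiderivative is of order $\epsilon^2$. Integration by parts then makes all cross-correlations negligible. The loss on rounded data is therefore close to the task loss plus $\frac{\sigma^2}2\|W+AB\|_F^2$. This penalty pulls the adapter toward $-W$.

**Step 2: The large errors are normal to $\Gamma$.** The other quantizers perturb the gradient by $O(\theta\epsilon)$, which can greatly exceed the penalty force $O(\epsilon^2)$. However, their leading part is backpropagated through $X^\top$, and every such vector is normal to $\Gamma$. Their tangential effect is only $O(\theta\epsilon^2)$.

**Step 3: The slow flow.** The iterates consequently follow the gradient flow on $\Gamma$ of

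$$F(A,B)=\tfrac12\|P(W+AB)\|_F^2.$$

Balancedness keeps this flow in a compact set. For exact rank, $F$ decays exponentially to its minimum. For surplus rank, the row space of $B$ solves a principal component problem for $W_\perp$.

**Step 4: Infinite horizon.** The rounded covariance can have condition number of order $4^M$, so the sublevel sets of the loss do not give bounds uniform in $M$. We instead bound each row of $A$ separately in the eigenbasis of that covariance.

## 6 CONCLUSION AND LIMITATIONS

On data that miss some input directions, a small task error does not imply that low-precision LoRA stays near its full-precision counterpart. The input precision sets the time at which the pretrained weights are erased, and the adapter rank sets how many directions are lost.

The analysis is limited to one linear layer, standardized Gaussian data and gradient descent without weight decay. We report no experiments. The constants in Theorems 4.1–4.4, including the number of extra bits, depend on the instance. For round-to-nearest in a common format we prove forgetting of constant size but do not determine the final fraction. Theorem 4.3 concerns bounded rescaled times and makes no claim about $t\to\infty$ at a fixed stepsize.

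## APPENDIX

**Proof roadmap.** Section A proves Lemma 3.3 and analyzes one step of (2) near $\Gamma$. Section B proves the five theorems. Section C states the results quoted from the literature.

## A ROUNDING ERRORS AND ONE-STEP ESTIMATES

### A.1 Proof of Lemma 3.3

Constants in this proof are absolute. Let $e(u)=Q_d(u)-u$, so that $|e(u)|\le\epsilon|u|$ and $\sigma\le\epsilon$. Let $\phi$ be the standard Gaussian density.

Consecutive positive floating-point numbers $a<b$ satisfy $\epsilon b\le b-a\le2\epsilon a$. On $[a,b]$, the function $e$ has mean zero and mean square $(b-a)^2/12$. Hence

$$\sigma^2\ge\frac{\epsilon^2}{12}\cdot2\sum_{[a,b]}(b-a)\,b^2\phi(b).$$

The doubled sum is positive for every $M$, and it is a Riemann sum tending to $\int u^2\phi=1$. Since $\sqrt{12}<4$, the claims about $\sigma$ follow.

The antiderivative $\Psi(u)=\int_0^ue$ vanishes at every floating-point number and is at most $(b-a)^2/8$ in modulus on $[a,b]$. By symmetry, $|\Psi(u)|\le\epsilon^2u^2/2$ on all of $\mathbb R$. Therefore

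$$\alpha:=\mathbb E[g\,e(g)]=-\int\Psi(u)\,(u\phi(u))'\,du=O(\epsilon^2).$$

For the standard bivariate Gaussian density $\phi_\rho$ with correlation $\rho$,

$$\frac{\partial_u\partial_v\phi_\rho}{\phi_\rho}=\frac{(u-\rho v)(v-\rho u)}{(1-\rho^2)^2}+\frac\rho{1-\rho^2}.$$

Both $u-\rho v$ and $v-\rho u$ have variance $1-\rho^2$, so this ratio has $L^2(\phi_\rho)$ norm $O(1/(1-\rho^2))$. For $i\ne j$, two integrations by parts and Cauchy–Schwarz give

$$\mathbb E[e(x_i)e(x_j)]=\iint\Psi(u)\Psi(v)\,\partial_u\partial_v\phi_{\Sigma_{ij}}=O\Big(\frac{\epsilon^4}{1-\varrho}\Big).$$

Write $x=\Sigma^{1/2}z$ with $z$ standard Gaussian. Conditioning on $x_i$ for each $i$ shows that $\mathbb E[z\,e(x)^\top]=\alpha\Sigma^{1/2}$. Also $\|\Sigma\|\le d$. The second-moment matrix $K$ of $\chi=(z,e(x)/\sigma)$ thus satisfies

$$\|K-I\|\le C\big(\epsilon\sqrt d+d\epsilon^2/(1-\varrho)\big)\le\delta/2$$

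when $C_0$ is large enough.

Each coordinate of $\chi$ is bounded in modulus by a constant times that of a standard Gaussian. So $\mathbb E\max_{n\le N}|\chi_n|^2\le Cd\log N$. Lemma C.1 gives $\mathbb E\|\mathcal Z^\top\mathcal Z-K\|\le C\sqrt{d/N}\log N$, and Markov's inequality finishes the proof. □

### A.2 The solution manifold

For $p=(A,B)\in\Gamma$, define $\mathcal L_p(\dot A,\dot B)=\Pi(\dot AB+A\dot B)$.

**Lemma A.1.** *The set $\Gamma$ is an embedded analytic manifold with tangent space $T_p\Gamma=\ker\mathcal L_p$.*

*Proof.* Let $m=\operatorname{rank}\Sigma$. A point of $\Gamma$ is specified by a rank-$r$ matrix $B$ whose row space contains that of $\Delta$, together with an arbitrary $PA$. The remaining block is $\Pi A=\Delta B^\dagger$. So $\Gamma$ is an analytic graph of dimension $r^2+(r-r^*)(k-r)+(d-m)r$.

Clearly $T_p\Gamma\subseteq\ker\mathcal L_p$. The column space of $\Pi A$ is that of $U$, so $\mathcal L_p$ has rank $mr+r^*(k-r)$. Its kernel therefore has the same dimension as $\Gamma$. □

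Let $\mathsf T_p$ be the orthogonal projector onto $T_p\Gamma$. The lemma has two consequences. First, $\mathcal H_p=\mathcal L_p^*\Sigma\mathcal L_p$ is positive definite on the normal space. Second,

$$\mathsf T_p(GB^\top,A^\top G)=0\qquad\text{whenever }G=\Pi G.\tag{5}$$

Write $\operatorname{grad}F(p)=\mathsf T_p\nabla F(p)$.

### A.3 One step near the manifold

Fix a compact set $\mathcal K\subset\Gamma$ and a sufficiently small neighborhood $\mathcal U$ of it. On a slightly larger neighborhood, the nearest-point projection $\pi$ onto $\Gamma$ is smooth with bounded derivatives, and $D\pi(p)=\mathsf T_p$ for $p\in\Gamma$.

For $w=(A,B)\in\mathcal U$, put $p=\pi(w)$ and $n=|w-p|$. Write one step of (2) as $w^+=w-\eta g$, and let $\gamma=\theta+\delta$.

**Lemma A.2.** *If $\eta,\delta\le c$, then for every $\theta\in[0,1]$,*

$$g=\mathcal H_p(w-p)+O(n^2+\delta n+\gamma\epsilon),\tag{6}$$

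$$\mathsf T_pg=\sigma^2\operatorname{grad}F(p)+O(n^2+\epsilon n+\gamma\epsilon^2),\tag{7}$$

$$\operatorname{dist}(w^+,\Gamma)\le|w^+-p|\le(1-c\eta)n+C\eta\gamma\epsilon,\tag{8}$$

$$\pi(w^+)=p-\eta\mathsf T_pg+\eta\,O(n^2+\epsilon n+\eta\gamma^2\epsilon^2).\tag{9}$$

*Proof.* By (3),

$$X^\top X/N=\Sigma+O(\delta),\qquad X^\top E/N=O(\delta\epsilon),\qquad E^\top E/N=\sigma^2I+O(\delta\epsilon^2).$$

Use hats for rounded tensors and set $E_l=H-\bar X\hat A$. The residual is

$$R=X(AB-\Delta)+E(W+AB)+\Xi,\qquad\Xi=\bar X(\hat W-W+\hat A\hat B-AB)+E_l\hat B.\tag{10}$$

We have $X=X\Pi$ and $\Pi(AB-\Delta)=O(n)$. The three terms of $R$ therefore have Frobenius norms $\sqrt N\,O(n)$, $\sqrt N\,O(\epsilon)$ and $\sqrt N\,O(\theta\epsilon)$.

Every other rounding error in (2) contributes $O(\theta\epsilon\|R\|_F/\sqrt N)$ to $g$. Hence

$$g=(GB^\top,A^\top G)+O(\theta\epsilon(n+\epsilon)),\qquad G=G_1+G_2,$$

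where

$$G_1=X^\top R/N=\Sigma(AB-\Delta)+O(\delta n+\gamma\epsilon),$$

$$G_2=E^\top R/N=\sigma^2(W+AB)+O(\delta\epsilon n+\gamma\epsilon^2).$$

Linearizing at $p$ gives (6).

For (7), replace $(A,B)$ by $p$ in $(GB^\top,A^\top G)$ and in the leading term of $G_2$. This costs $O(n^2+\epsilon n)$. By (5), $\mathsf T_p$ then annihilates the contributions of $G_1=\Pi G_1$ and of $\Pi G_2$. The contribution of $PG_2$ is $\sigma^2\operatorname{grad}F(p)$, up to the stated error.

The vector $w-p$ is normal, so $|(I-\eta\mathcal H_p)(w-p)|\le(1-2c\eta)n$. For small $\mathcal U$ and $\delta$, the terms $n^2+\delta n$ in (6) are absorbed, which proves (8).

Finally, Taylor's formula gives $\pi(w^+)=p-\eta\mathsf T_pg+O(\eta n|g|+\eta^2|g|^2)$. Since $|g|=O(n+\gamma\epsilon)$, this proves (9). □

## B CONVERGENCE ANALYSIS

Throughout, $w_t=(A_t,B_t)$, $p_t=\pi(w_t)$ and $n_t=|w_t-p_t|$.

### B.1 The slow flow

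**Proposition B.1.** *Let $p(\tau)\in\Gamma$ solve $\dot p=-\operatorname{grad}F(p)$ on $[0,\bar\tau]$, and let $|w_0-p(0)|\le\rho$. If $\eta,\gamma,\rho\le c$, then for $\tau_t\le\bar\tau$,*

$$|w_t-p(\tau_t)|\le C(\gamma+\rho),\qquad n_t\le(1-c\eta)^t\rho+C\gamma\epsilon.$$

*Proof.* Take $\mathcal K=p([0,\bar\tau])$. Up to and including the first exit from $\mathcal U$, (8) gives the bound on $n_t$. By (7) and (9),

$$p_{t+1}=p_t-\eta\sigma^2\operatorname{grad}F(p_t)+\eta\,O(n_t^2+\epsilon n_t+\gamma\epsilon^2).$$

Over at most $\bar\tau/(\eta\sigma^2)$ steps, the error terms sum to $O(\rho+\gamma)$. The sequence $p(\tau_t)$ satisfies the same recursion with error $O(\eta^2\sigma^4)$ per step, and $\operatorname{grad}F$ is Lipschitz near $\mathcal K$. The discrete Gronwall inequality gives $|p_t-p(\tau_t)|\le C(\gamma+\rho)$. For small $c$, these two bounds rule out an exit. □

**Lemma B.2.** *The slow flow conserves $D=BB^\top-A^\top A$ and satisfies*

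$$P\dot A=-P(W+AB)B^\top.\tag{11}$$

*If $r=r^*$ or $D\succ0$, its forward orbit stays in a compact subset of $\Gamma$.*

*Proof.* Every direction $(\dot A,0)$ with $\dot A=P\dot A$ is tangent to $\Gamma$, which gives (11). For any $r\times r$ matrix $K$, the direction $(AK,-KB)$ is tangent and annihilates $F$, so it is orthogonal to $\dot p$. This means $A^\top\dot A=\dot BB^\top$, and $D$ is conserved.

Since $F$ decreases and $\Pi AB=\Delta$, the product $AB$ is bounded. The identity

$$(B^\top B)^2=(AB)^\top AB+B^\top DB\tag{12}$$

gives $\|B\|^4\le\|AB\|^2+\|D\|\|B\|^2$. So $B$ is bounded, and hence so is $A$.

It remains to keep $B$ away from rank deficiency. If $r=r^*$, then $\lambda_r(B)\ge\lambda_r^*/\|A\|$. If $D\succ0$, then $BB^\top\succeq D$. □

### B.2 Exact rank

**Proof of Theorem 4.1.** On $\Gamma$ we have $B=BVV^\top$. With $\Phi=P(W+AB)V$, it follows that

$$F=\tfrac12\|\Phi\|_F^2+\text{const},\qquad AB-(\Delta-PWVV^\top)=\Phi V^\top.$$

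Spectral initialization has $D=0$. Then (12) gives $(B^\top B)^2\succeq\Delta^\top\Delta$, so $\lambda_r(B)^2\ge\lambda_r^*$. By (11),

$$\dot F=-|\dot p|^2\le-\|\Phi(BV)^\top\|_F^2\le-\lambda_r^*\|\Phi\|_F^2.$$

Hence $\|\Phi(\tau)\|_F\le e^{-\lambda_r^*\tau}\|PWV\|_F$. Apply Proposition B.1 with $\rho=0$, and note that the task error is $O(n_t)$. □

**Proof of Theorem 4.2.** Take $\mathcal K=\{w_0\}$. Lemma A.2 gives $n_t=O(\epsilon)$ and $|p_{t+1}-p_t|=O(\eta\epsilon^2)$. Thus $|w_t-w_0|=O(\tau_t+\epsilon)$, and there is no exit from $\mathcal U$ while $\tau_t\le\tau_0$, if $\tau_0$ is small. This proves the bound on the task error.

Let $g_A$ be the first component of $g$. Since $P\bar X^\top=PE^\top$, the backward rounding errors contribute only $O(\epsilon^3)$ to $Pg_A$. So $Pg_A=PG_2B^\top+O(\epsilon^3)$. Insert (10) and use $E^\top\bar X/N=O(\delta\epsilon)$ to obtain

$$Pg_A=\sigma^2\big[PWVS^{-1/2}+\Upsilon_t+O(\tau_0+\delta)\big]S,\qquad\Upsilon_t=\frac{PE^\top E_l}{N\sigma^2}.$$

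We have $\|E\|\le\sigma\sqrt{N(1+\delta)}$ and $\|E_l\|_F\le\epsilon\|\bar X\hat A\|_F$. Small $\delta$ forces large $M$, so $\epsilon\le4\sigma$. Consequently

$$\|\Upsilon_t\|_F\le4\|\Sigma^{1/2}US^{1/2}\|_F+O(\tau_0+\delta).$$

Sum over the steps, starting from $PA_0=0$. If $\tau_0$ and $\delta$ are small compared with the margin in (4), the triangle inequality gives $\|PA_tS^{-1}\|_F\asymp\tau_t$. Finally, $B_t$ is close to the full-rank matrix $B_0$, so $\|PA_tB_t\|_F\asymp\tau_t$. □

**Proof of Theorem 4.3.** Write $(A,B)=(a,b)$ and $\Delta=\lambda uv^\top$. Constants may depend on $\vartheta$.

*The mean step.* Let $g^0$ be the direction of (2) when only $Q_d$ is active, and let $\bar R=\bar X(W+ab)-Y$. The quantizers $Q_o$ and $Q_r$ are conditionally unbiased. Given $w$, independence yields

$$\mathbb E[R\hat b^\top]=\bar Rb^\top+\vartheta\sigma^2|b|^2\bar Xa,\qquad\mathbb E[H^\top R]=(\bar Xa)^\top\bar R+\big(\mathbb E|H|^2-|\bar Xa|^2\big)b,$$

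$$\mathbb E|H|^2=(1+\vartheta\sigma^2)\Big(|\bar Xa|^2+\vartheta\sigma^2\sum_i(\bar X^\top\bar X)_{ii}a_i^2\Big).$$

Since $\Sigma_{ii}=1$, we obtain

$$\mathbb E[g\mid w]=g^0+\vartheta\sigma^2\mathcal D(w)+O(\delta\epsilon^2),\qquad\mathcal D(a,b)=\big(|b|^2\Sigma a,\ (a^\top\Sigma a+|a|^2)b\big).\tag{13}$$

*The limiting equation.* Consider $\dot p=-\operatorname{grad}F(p)-\vartheta\mathsf T_p\mathcal D(p)$. Points of $\Gamma$ have the form $b=hv^\top$ and $a=(\lambda/h)u+z$, with $z=Pz$. Testing the equation against the tangent directions $(\dot z,0)$ and $(a,-b)$ gives

$$\dot z=-h(PWv+hz),\qquad\frac d{d\tau}\big(|a|^2-|b|^2\big)=2\vartheta|a|^2|b|^2.$$

Put $\mu=|PWv|$. Since $z(0)=0$, we can write $hz=-y\,PWv/\mu$ with $y(0)=0$. (If $\mu=0$, then $z\equiv0$ and we set $y\equiv0$.) The two equations become

$$\frac d{d\tau}\frac yh=h(\mu-y),\qquad\frac d{d\tau}\Big(\frac{\lambda^2+y^2}{h^2}-h^2\Big)=2\vartheta(\lambda^2+y^2).\tag{14}$$

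Let $q=\mu-(1+\vartheta)y$. Solving (14) for the derivatives gives $\dot h/h=h^2(yq-\vartheta\lambda^2)/(\lambda^2+h^4)$ and

$$\dot y=h^2\Big[q\Big(1+\frac{y^2}{\lambda^2+h^4}\Big)+\frac{\vartheta yh^4}{\lambda^2+h^4}\Big].\tag{15}$$

For $\mu>0$, the right side is positive at $y=0$ and negative at $y=\mu$. So $y$ stays in $[0,\mu]$. The quantity differentiated in the second equation of (14) starts at zero and thus grows at a rate bounded above and below. It follows that $h^2\asymp1/(1+\tau)$, and the solution exists for all time.

By (15), $\frac d{d\tau}|q|\le-h^2|q|+Ch^6$ almost everywhere. Since $\int h^2\,d\tau=\infty$ and $h\to0$, we get $q\to0$. Hence $ab\to\Delta-(1+\vartheta)^{-1}PWvv^\top$. Choose $\tau_1$ so that the distance is at most $\zeta/2$ from then on.

*Tracking.* Let $\mathcal K$ be this orbit on $[0,\bar\tau]$, and stop the iteration when it leaves $\mathcal U$. Lemma A.2 with $\theta=1$ gives, for every realization,

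$$n_t=O(\epsilon),\qquad|g|=O(\epsilon),\qquad|p_{t+1}-p_t|=O(\eta\epsilon^2).$$

Apply (8) to $g^0$ with $\theta=0$, use (13), and add the conditional variance of the step:

$$\mathbb E[n_{t+1}^2\mid w_t]\le\big((1-c\eta)n_t+C\eta\delta\epsilon\big)^2+C\eta^2\epsilon^2\le(1-c\eta)n_t^2+C\eta(\delta^2+\eta)\epsilon^2.$$

So $\mathbb E[n_t^2\mathbf 1_{\text{not stopped}}]\le C(\delta^2+\eta)\epsilon^2$. Next, (9), (13) and (7) for $g^0$ give

$$\mathbb E[p_{t+1}-p_t\mid w_t]=-\eta\sigma^2\big(\operatorname{grad}F(p_t)+\vartheta\mathsf T_{p_t}\mathcal D(p_t)\big)+\eta\,O\big(\epsilon n_t+(\delta+\eta)\epsilon^2\big).$$

Over the horizon, the norms of the error terms have expected sum $O(\delta+\sqrt\eta)$. The martingale part has $O(1/(\eta\epsilon^2))$ increments of size $O(\eta\epsilon^2)$, so by Doob's inequality its expected maximum is $O(\sqrt\eta\,\epsilon)$.

Gronwall's inequality now bounds the expected maximum of $|w_t-p(\tau_t)|$, up to and including the stopping time, by $C(\delta+\sqrt\eta)$. For small $\delta$ and $\eta$, Markov's inequality shows that with probability at least $1-\zeta$ there is no exit and the products differ by at most $\zeta/2$. □

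**Remark B.3.** With $\vartheta=0$, equations (14) and (15) describe the flow of Theorem 4.1 in rank one. Then $h^4=\lambda^2+y^2$, and $\dot y$ lies between one and two times $(\mu-y)\sqrt{\lambda^2+y^2}$. Integrating up to $y=\mu/2$ gives the time stated in Section 4.1.

### B.3 General rank

**Proof of Theorem 4.4.** Let $J_B$ project onto the row space of $B$. On $\Gamma$, the matrix $J_B-VV^\top$ is a rank-$s$ projector orthogonal to $V$, and

$$2F=\|P(WJ_B+AB)\|_F^2+\|W_\perp\|_F^2-\|W_\perp J_B\|_F^2.\tag{16}$$

By the gap condition, the minimizers of $F$ on $\Gamma$ are exactly the points with $J_B=J_r$ and $AB=\Delta_\infty$.

By Lemmas B.2 and C.2, every orbit in $\Gamma_+$ remains in $\Gamma_+$ and converges to a critical point there. At that point, (11) shows that the first term of (16) vanishes, and hence so does its derivative. The row space of $B$ can be rotated freely within $V^\perp$. Criticality therefore makes the range of $J_B-VV^\top$ an invariant subspace of $W_\perp^\top W_\perp$.

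Suppose that $J_B\ne J_r$. Then this subspace contains an eigenvector whose eigenvalue is smaller than that of some eigenvector in its orthogonal complement within $V^\perp$. Rotate the first toward the second, keeping $A=(\Delta-PW)B^\dagger$. This curve lies in $\Gamma$, and by (16) the second derivative of $F$ along it is negative.

Thus every critical point other than a minimizer is an unstable fixed point of the time-one map of the flow. By Lemma C.3, almost every orbit converges to a minimizer. Set $\omega(\tau)=\|A(\tau)B(\tau)-\Delta_\infty\|_F$ and apply Proposition B.1. □

### B.4 Infinite horizon

**Proof of Theorem 4.5.**

*The unconstrained fit.* Put

$$\Lambda=\begin{pmatrix}\Sigma^{1/2}\\\sigma I\end{pmatrix},\qquad Y_0=\begin{pmatrix}\Sigma^{1/2}W^*\\0\end{pmatrix},\qquad K=\mathcal Z^\top\mathcal Z.$$

Then $\bar X=\sqrt N\mathcal Z\Lambda$ and $Y=\sqrt N\mathcal ZY_0$. In particular, $\bar\Sigma=\bar X^\top\bar X/N$ is positive definite, with norm at most $\bar\nu:=2(d+1)$.

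Let $W_Q=\bar X^\dagger Y$ and $W_\sigma=\Lambda^\dagger Y_0=W^*-\sigma^2(\Sigma+\sigma^2I)^{-1}W^*$. The residual $Y_1=Y_0-\Lambda W_\sigma$ is an orthogonal projection of $Y_0-\Lambda W^*$, so $\|Y_1\|\le\sigma\|W^*\|$. Since $\Lambda^\top Y_1=0$,

$$W_Q-W_\sigma=(\Lambda^\top K\Lambda)^{-1}\Lambda^\top(K-I)Y_1.$$

All singular values of $\Lambda$ are at least $\sigma$. Its polar decomposition therefore gives $\|(\Lambda^\top K\Lambda)^{-1}\Lambda^\top\|\le1/((1-\delta)\sigma)$, and so

$$\|W_Q-W_\sigma\|\le2\delta\|W^*\|.\tag{17}$$

With $\bar\Delta=W_Q-W$, recursion (2) is gradient descent on $L(A,B)=\frac12\|\bar\Sigma^{1/2}(AB-\bar\Delta)\|_F^2$. Moreover $\|\bar\Delta\|\le D_0:=2\|W^*\|+\|W\|$.

*Bounded iterates.* Work in an eigenbasis of $\bar\Sigma$, with eigenvalues $\nu_i$. Let $a_i$ and $\bar\Delta_i$ be the rows of $A$ and $\bar\Delta$, and put $D_1=R_0^2+1$. We show by induction that

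$$\|BB^\top-A^\top A\|\le D_1,\qquad|a_i|^2\le D_0+D_1+1\quad\text{for all }i.\tag{18}$$

These bounds hold initially. They confine $(A,B)$ to a ball whose radius depends only on the parameters listed in the theorem. Choose $\eta_0$ so small that one step from this ball stays inside the ball of twice the radius, and that on the larger ball

$$\eta\|\nabla^2L\|\le\tfrac12,\qquad\eta\bar\nu\|B\|^2\le1,\qquad\eta\bar\nu D_0^2\le1,\qquad2\eta L\le1.$$

The row update is $a_i^+=a_i-\eta\nu_i(a_iB-\bar\Delta_i)B^\top$. Expanding its square gives

$$|a_i^+|^2\le|a_i|^2-\eta\nu_i\big(|a_iB|^2-|\bar\Delta_i|^2\big).$$

If $|a_i|^2\ge D_0+D_1$, then $|a_iB|^2\ge|a_i|^4-D_1|a_i|^2\ge D_0^2$, so $|a_i|$ does not increase. Otherwise $|a_i|^2$ increases by at most one. This preserves the second bound in (18).

In one step, $BB^\top-A^\top A$ changes by at most $\eta^2|\nabla L|^2$, because the first-order terms cancel. Each step also lowers $L$ by at least $\frac\eta2|\nabla L|^2$. The total change is therefore at most $2\eta L(w_0)\le1$, which preserves the first bound.

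*The limit.* By Lemma C.2 the iterates converge to a critical point. The update map is a local diffeomorphism on the larger ball. By Lemmas C.3 and C.4, the limit is a global minimizer for almost every initialization.

By the Eckart–Young theorem, $\Theta=\bar\Delta J$, where $J$ projects onto a leading $r$-dimensional right singular subspace of $\bar X\bar\Delta$. Together with (17), this proves the first bound.

Next, $\bar X\bar\Delta=\bar X\Delta-\bar X\bar X^\dagger EW^*$, and $\bar X\Delta$ has rank at most $r$. Hence

$$\lambda_{r^*}(\bar X\Delta)\,\|V^\top(I-J)\|\le\|\bar X\Delta(I-J)\|\le\lambda_{r+1}(\bar X\bar\Delta)+\|EW^*\|\le2\|EW^*\|.$$

By (3), $\lambda_{r^*}(\bar X\Delta)\ge\sqrt{N/2}\,\lambda_{r^*}(\Sigma^{1/2}\Delta)$ and $\|E\|\le\sigma\sqrt{3N/2}$. Since $2\sqrt3<4$, the second bound follows.

Finally, (3) shows that for any $\Theta'$ the quantity $N^{-1}\|\bar X(W+\Theta')-Y\|_F^2$ is within a factor $1\pm\delta$ of

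$$\|\Sigma^{1/2}(\Theta'-\Delta)\|_F^2+\sigma^2\|W+\Theta'\|_F^2.$$

Comparing the minimizer $\Theta$ with $\Delta_\infty$, which has rank at most $r$, gives

$$\sigma^{-2}\|\Sigma^{1/2}(\Theta-\Delta)\|_F^2+\|W+\Theta\|_F^2\le\frac{1+\delta}{1-\delta}\|W+\Delta_\infty\|_F^2.$$

As $\delta\to0$ we have $\sigma\to0$, and $\Theta$ stays bounded. Every limit point $\Theta'$ has rank at most $r$ and satisfies $\Pi\Theta'=\Delta$, so it is the product of a point of $\Gamma$. The last inequality makes that point a minimizer of $F$. By (16), $\Theta'=\Delta_\infty$. □

## C TECHNICAL LEMMAS

**Lemma C.1 (Rudelson, 1999).** *Let $\chi_1,\dots,\chi_N\in\mathbb R^m$ be i.i.d. with second-moment matrix $K$. Put $b=N^{-1}\log(2Nm)\,\mathbb E\max_n|\chi_n|^2$. Then, for an absolute constant $C$,*

$$\mathcal E:=\mathbb E\Big\|\frac1N\sum_n\chi_n\chi_n^\top-K\Big\|\le C\big(b+\sqrt{b\|K\|}\big).$$

This form follows by solving $\mathcal E\le C\sqrt b\,(\mathcal E+\|K\|)^{1/2}$, which results from symmetrization, Rudelson's main lemma and Cauchy–Schwarz.

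**Lemma C.2 (Łojasiewicz, 1984; Absil et al., 2005).** *An orbit of an analytic gradient flow that stays in a compact set converges to a critical point. So does a bounded sequence $w_{t+1}=w_t-\eta\nabla L(w_t)$, if $L$ is analytic and $L(w_t)-L(w_{t+1})\ge\frac\eta2|\nabla L(w_t)|^2$ for all $t$.*

**Lemma C.3 (after Lee et al., 2019).** *Let a smooth map be a local diffeomorphism on an open subset $\mathcal O$ of a manifold. Consider the points whose orbits stay in $\mathcal O$ and converge to a fixed point in $\mathcal O$ at which the derivative has an eigenvalue of modulus greater than one. These points form a null set.*

*Proof.* By the center-stable manifold theorem, each such fixed point has a neighborhood in which the points that never leave lie in a submanifold of positive codimension. Countably many of these neighborhoods cover all such fixed points. Preimages of null sets under local diffeomorphisms are null. □

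**Lemma C.4 (Baldi & Hornik, 1989; Zhu et al., 2020).** *If $\bar\Sigma\succ0$, then every critical point of $(A,B)\mapsto\|\bar\Sigma^{1/2}(AB-\bar\Delta)\|_F^2$ is either a global minimizer or has a Hessian with a negative eigenvalue.*
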